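# The Least Worst-Case Estimation Bias of Independent Critics: A Fourth-Root Law and a Critical Action Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many reinforcement learning algorithms combine several critics so that overestimation and underestimation cancel. We determine how much cancellation is possible. A target rule must estimate the largest action value from $M$ independent, identically distributed critics. Their errors are bounded, have mean zero and an unknown law, and may be dependent across actions. For $K$ actions, the least worst-case bias over all rules is $\min\{K^{1/4}/M,\,M^{-1/2}\}$, up to logarithmic factors. For Lipschitz errors on an action cube of fixed dimension $d$, it is $M^{-\min\{1,\,1/2+2/d\}}$, again up to logarithmic factors, so dimension four is critical. Both rates follow from one pair of bounds that covers every compact metric action space and every variance budget from $e/M$ upward. These bounds also give the exponential price in variance of beating ensemble averaging. Finally, when $\log M\ll\log K\ll M$, an equal mixture of an overestimating and an underestimating rule has asymptotically minimax bias, including the constant.**

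***Index Terms*—Reinforcement learning, estimation bias, critic ensembles, bias-variance trade-off, polynomial approximation.**

## I. Introduction

Maximizing a noisy critic overestimates the best action value [1]. Double estimators [2] and the clipped double critics of TD3 [3] remove this error but tend to underestimate. Other methods average critics [4], interpolate between estimators [5], or minimize over a larger ensemble [6], [7].

Wu, Dong, Shen and Hoi [8] asked whether the two opposite biases can be made to cancel in continuous control. Their algorithm, TADD, weights the minimum of two critics against a third, and averages past targets to control variance. In their error model one particular weight gives zero bias. That weight depends on the unknown overestimation, which changes from one problem to another. This leaves a basic question open. *How small can the bias be made on all problems at once, for a given number of critics, action space and variance?*

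Exact unbiasedness is impossible in standard models [9], [10], and driving the bias to zero can force the variance to diverge [11], [12]. These results do not give the attainable rate as the action space grows. Quantitative bounds are known for the maximum and cross-validation estimators [10], with sharp constants for several dependence classes obtained recently in [13]. Those bounds concern particular estimators. To our knowledge, the optimum over all rules has not been determined for errors that are dependent across actions. Such dependence is to be expected, since one network produces the values of all actions.

We answer the question up to logarithmic factors, for i.i.d. critics with bounded, zero-mean, Lipschitz errors. Let $s_K$ be the largest possible separation of $K$ actions, and allow the target a variance of $e^R/M$, where $R\ge1$. The least worst-case bias is

$$\frac1{\sqrt M}\,\max_{K\ge2}\ s_K\min\Big\{1,\ \frac{K^{1/4}}{\sqrt{\min\{R,M\}}}\Big\},\tag{1}$$

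up to factors polylogarithmic in $M$ and in the packing number of the action space at scale $1/M$.

The contributions are the following.

- We prove that (1) is a lower bound for every rule, however nonlinear or randomized (Theorem 1), and construct a rule that attains it (Theorem 2).
- For Lipschitz errors on a $d$-dimensional cube, bias $M^{-1+o(1)}$ is attainable if and only if $d\le4$. We obtain the exact exponent for every fixed $d$ (Corollary 1).
- For $K$ actions with arbitrarily dependent errors, there is a threshold at $K=M^{2+o(1)}$. Below it, averaging can be beaten by a power of $M$. Above it, and up to $K=e^M$, averaging is optimal within a constant factor (Theorem 3).
- When $\log M\ll\log K\ll M$, the principle of combining opposite biases is asymptotically optimal, with weight $1/2$ on the single and double estimators (Theorem 4).

## II. Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

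### A. Critics and Target Rules

A Bellman target needs an estimate of $\max_aQ(s',a)$. We fix $s'$ and drop it from the notation. The action space is a compact metric space $(\mathcal A,\rho)$ of diameter 2.

An *instance* consists of a continuous function $Q:\mathcal A\to\mathbb R$ and the law of a random function $Y$ such that, for all $a,a'$,

$$\mathbb E\,Y(a)=0,\qquad |Y(a)|\le1,\qquad |Y(a)-Y(a')|\le\rho(a,a').\tag{2}$$

The critics are $Q_i=Q+Y_i$ for $i=1,\dots,M$, where the $Y_i$ are independent copies of $Y$. Independent critics with bounded errors are also assumed in [8, Theorem 1]. There the errors are uniform, while here their law is unknown. For errors $\varepsilon Y$, biases scale by $\varepsilon$ and variances by $\varepsilon^2$.

There are two main examples.

- *Finite actions:* $K$ points at mutual distance 2. Then (2) allows every zero-mean law on $[-1,1]^K$.
- *Continuous actions:* $[-1,1]^d$ with the maximum norm.

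A *target rule* $T$ is any measurable, possibly randomized, function of $Q_1,\dots,Q_M$. For $R\in[1,\infty]$, define

$$B(M,R)=\inf_T\ \sup_{\text{instances}}\big|\mathbb E\,T-\max_aQ(a)\big|,\tag{3}$$

where $T$ ranges over rules with $\operatorname{Var}T\le e^R/M$ on every instance. For $R=\infty$, only integrability is required. Throughout, we write

$$t=\min\{R,M\}.$$

### B. Size of the Action Space

Let $s_K$ be the largest minimum pairwise distance of $K$ points of $\mathcal A$, with $s_K=0$ if $|\mathcal A|<K$. Put

$$\Phi(t)=\max_{K\ge2}\ s_K\min\{1,K^{1/4}/\sqrt t\}.\tag{4}$$

Since $s_2=2$, we have $2/\sqrt t\le\Phi(t)\le2$. Let $N$ be the largest $K$ with $s_K>1/M$, and set $\Lambda=\log(3MN)$.

Choose points of $\mathcal A$ greedily, each as far as possible from its predecessors. The first $k$ points, or all of $\mathcal A$ if it has fewer, form an $s_{k+1}$-net. Indeed, if their covering radius is $h>0$, the first $k+1$ points are $h$-separated.

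### C. Tools and Earlier Techniques

We use three classical facts.

**(F1)** *Markov's inequality.* A real polynomial of degree at most $D$, bounded by 1 on an interval of length $h$, has derivative bounded by $2D^2/h$ there.

**(F2)** *Bernstein's growth bound.* A complex polynomial $p$ of degree at most $D$, bounded by 1 on $[-1,1]$, satisfies $|p(\cos(x+iy))|\le e^{D|y|}$. In particular, $|p(z)|\le(2z)^D$ for real $z\ge1$.

**(F3)** *Maximal inequalities.* If each of $k$ variables is an average of $n$ independent centered variables bounded by $h$, their expected maximum is at most $h\sqrt{2\log k/n}$. If $S_1,\dots,S_k$ are Poisson with means at most $n$, and $\log 2k\le n$, then $\mathbb E\max_j|S_j-\mathbb ES_j|\le2\sqrt{n\log 2k}$. Neither statement needs independence between the $k$ variables.

Our baseline is *averaging*, $T_{\rm avg}=\max_a\frac1M\sum_iQ_i(a)$. Applying (F3) on a $1/M$-net, and the bounded-differences variance inequality, gives

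$$0\le\mathbb E\,T_{\rm avg}-\max Q\le\frac1M+\sqrt{\frac{2\log N}M},\qquad\operatorname{Var}T_{\rm avg}\le\frac1M.\tag{5}$$

Several ideas in our proofs have earlier sources. Polynomial approximation and moment-matching priors are standard for nonsmooth functionals [14], [15], and the rate $1/M$ for two actions reflects Bernstein's theorem on approximating $|x|$. Imitating an estimator that has more data appears in [16]. Complex-analytic bounds of the kind used below appear in population recovery [17]. The square-root degree of the OR function is due to Nisan and Szegedy [18].

The closest mathematical precedent is the $\tilde O(K^{1/4}\sqrt n)$ bound on the approximate degree of an OR of $K$ conjunctions sharing $n$ input bits; see [19] and the work cited there. That bound uses the structure of conjunctions. Our inner functions are thresholds of dependent means and need a different construction.

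## III. The Residual Bias Phenomenon

This section proves the lower bound. The first lemma shows that a rule which is accurate on all error laws has an implicit variance budget of $e^{O(M)}$.

**Lemma 1:** Let $U:\mathcal X^M\to\mathbb R$ be symmetric. Suppose that $|\mathbb E\,U|\le b$ whenever its arguments are i.i.d. from a finitely supported law on $\mathcal X$. Then $|U|\le b(2e)^M$ everywhere.

*Proof:* Fix $x_1,\dots,x_M$. Let $P_S$ be the law of $x_i$ for $i$ uniform in $S$. Inclusion-exclusion gives the polarization identity

$$M!\,U(x_1,\dots,x_M)=\sum_{\emptyset\ne S\subseteq[M]}(-1)^{M-|S|}|S|^M\,\mathbb E_{P_S}U.$$

Now use $M^M/M!\le e^M$. ■

The next lemma gives each of $n$ actions a small advantage with probability proportional to $p$. The advantage is hidden so that the mean of any admissible rule is nearly a low-degree polynomial in $p$. The true maximum changes too quickly for such a polynomial to follow.

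**Lemma 2:** Let $n,m,r$ be positive integers, and let $\sigma\in[1/m,1]$. Suppose that $s:=s_{n+1}\ge2/\sqrt t$ and

$$m\ge8\log(nt)+100,\qquad rm\le t,\qquad ne^{-m\sigma}\ge\max\{\tfrac13,\,5(r-1)^2\}.\tag{6}$$

Then $B(M,R)\ge c\,s\,\sigma^2m\sqrt{r/(Mt)}$.

*Proof:* Set

$$\kappa=\tfrac12\sqrt{t/M},\quad y=r^{-1/2},\quad W=\lceil10ty\rceil,\quad u=\frac m{16W},\quad\delta=\kappa\sin\big(u(\cosh\sigma-1)\big).$$

By (6), $t\ge100$ and $10m\le W\le11ty$. Since $\sigma^2/2\le\cosh\sigma-1\le1$,

$$\kappa\ \ge\ \delta\ \ge\ \frac{\kappa\sigma^2m\sqrt r}{704\,t}\ \ge\ \kappa t^{-4}.\tag{7}$$

It suffices to rule out an admissible rule $T$ with worst-case bias at most $s\delta/200$. Averaging over its internal randomness and over permutations of the critics preserves its mean and does not increase its variance. So we take $T$ deterministic and symmetric.

*Step 1: Reduction to signs.* Choose $s$-separated actions $a_0,\dots,a_n$. For $\theta\in[-1,1]^n$, put

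$$x_\theta(a)=\tfrac12\sum_{j=1}^n\theta_j\big(s/2-\rho(a,a_j)\big)_+.$$

At most one term is nonzero at each action. By the triangle inequality $x_\theta$ is $\frac12$-Lipschitz. Also $|x_\theta|\le\frac12$ and

$$\max_ax_\theta(a)=\tfrac s4\max\{0,\theta_1,\dots,\theta_n\}.$$

Thus every law of a sign vector $\xi\in\{\pm1\}^n$ defines an instance with critic $x_\xi$ and $Q=x_{\mathbb E\xi}$.

Let $U=\frac4sT(x_{\xi_1},\dots,x_{\xi_M})$, a function of an $M\times n$ sign matrix. Write $\mathbb E_\theta$ for expectation when the entries are independent and those in column $j$ have mean $\theta_j$. For $\theta\in[-\kappa,\kappa]^n$,

$$\big|\mathbb E_\theta U-\max\{0,\theta_1,\dots,\theta_n\}\big|\le\delta/50,\qquad\mathbb E_\theta U^2\le e^{8t}/M.\tag{8}$$

To check the second bound, first suppose $t=R$. Then $\mathbb E_\theta U^2\le4te^t/M+4\kappa^2$. If instead $t=M$, Lemma 1 gives $|U|\le4\sqrt M(2e)^M$, because $|\mathbb E\,T|\le2$ for every law of $\xi$. Either estimate implies (8).

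*Step 2: The priors.* Let $L_j$ be the Lagrange basis at the nodes $z_j=\cos(j\pi/m)$, $0\le j\le m$, and put $z_*=\cosh\sigma$. The sign of $L_j(z_*)$ is $(-1)^j$. Interpolating the Chebyshev polynomial therefore gives $\sum_j|L_j(z_*)|=\cosh m\sigma$.

Set $w=2/(1+\cosh m\sigma)\ge e^{-m\sigma}$. Let $\nu$ be the signed measure with mass $w$ at $u(z_*-1)$ and mass $-wL_j(z_*)$ at $u(z_j-1)$. It annihilates polynomials of degree at most $m$. Its positive and negative parts $\nu^\pm$ are probability measures. Apart from the atom of mass $w$ in $\nu^+$, both are supported on $[-2u,0]$.

Regard $\nu$ as a measure on $\mathbb R/2\pi\mathbb Z$, with $\hat\nu(k)=\int e^{-ik\varphi}d\nu$. By Taylor's theorem, for $|k|\le W$,

$$|\hat\nu(k)|\le2(2uW)^m/m!\le2(e/8)^m\le2e^{-m}.$$

Hence the real, mean-zero function $f(\varphi)=\sum_{|k|\le W}\hat\nu(k)e^{ik\varphi}$ satisfies $|f|\le46te^{-m}\le\eta$, where $\eta=e^{-m/2}$.

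Let $\lambda$ be the uniform law on the circle. For $p\in[0,1]$, define the probability measure

$$\pi_p=(1-\eta)\big[(1-p)\nu^-+p\nu^+\big]+\big(\eta-(1-\eta)pf\big)\lambda.$$

Draw $\varphi_1,\dots,\varphi_n$ independently from $\pi_p$, and put $\theta_j=\kappa\sin\varphi_j$. Let $g(p)$ be the resulting mean of $U$.

Under the bracketed law, $\theta_j=\delta$ with probability $pw$, and $\theta_j\le0$ otherwise. The remaining part of $\pi_p$ is nonnegative and has mass $\eta$. So (6)–(8) give

$$|g(p)-h(p)|\le\frac\delta{50}+n\eta\kappa\le\frac\delta{40},\qquad h(p):=\delta\big(1-(1-pw)^n\big).\tag{9}$$

*Step 3: One column reveals little about $p$.* The likelihood of a column $x\in\{\pm1\}^M$ is the trigonometric polynomial

$$\ell_\varphi(x)=\prod_{i=1}^M\frac{1+x_i\kappa\sin\varphi}2=\sum_k\hat\ell_k(x)e^{ik\varphi}.$$

For real $\varphi$, we have $|\sin(\varphi\pm iy)-\sin\varphi|\le\sinh y$. Therefore

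$$\sum_x\frac{|\ell_{\varphi\pm iy}(x)|^2}{\ell_\varphi(x)}=\Big(1+\frac{\kappa^2|\sin(\varphi\pm iy)-\sin\varphi|^2}{1-\kappa^2\sin^2\varphi}\Big)^M\le e^{ty^2}.$$

Shifting the contour, with the appropriate sign, gives $|\hat\ell_k(x)|\le e^{-|k|y}\int|\ell_{\varphi\pm iy}(x)|\,d\lambda$. By Cauchy–Schwarz,

$$\sum_x|\hat\ell_k(x)|^2/\hat\ell_0(x)\le e^{-2|k|y+ty^2}.\tag{10}$$

The law of a column under $\pi_p$ is $q_0+p\Delta$, where

$$q_0\ge\eta\hat\ell_0,\qquad\Delta=(1-\eta)\sum_{|k|>W}\hat\nu(-k)\hat\ell_k.$$

Put $\chi^2=\sum_x\Delta(x)^2/q_0(x)$. From $|\hat\nu|\le2$, (10) and the triangle inequality,

$$\sqrt n\,\chi\le4\sqrt{nr}\,e^{m/4}e^{-9.5t/r}\le e^{-8t/r}.\tag{11}$$

The last step uses $4\sqrt{nr}\le e^{m/2}$ and $m\le t/r$.

*Step 4: The polynomial.* Expand $g(p)=\sum_kc_kp^k$. With $x^1,\dots,x^n$ denoting the columns,

$$c_k=\mathbb E_{q_0^{\otimes n}}\Big[U\sum_{|S|=k}\prod_{j\in S}\frac{\Delta(x^j)}{q_0(x^j)}\Big].$$

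The products are orthogonal because $\sum_x\Delta(x)=0$. By (8) and (11),

$$|c_k|\le\frac{e^{4t}}{\sqrt M}\binom nk^{1/2}\chi^k\le\frac{e^{4t-8tk/r}}{\sqrt M}.$$

Thus $\sum_{k\ge r}|c_k|\le2e^{-4t}/\sqrt M\le\delta/40$, by (7). The polynomial $\tilde g(p)=\sum_{k<r}c_kp^k$ is then within $\delta/20$ of $h$ on $[0,1]$.

Take $p_*=1/(3nw)\le1$. Since $h(0)=0$ and $h(p_*)\ge(1-e^{-1/3})\delta$, we get $\tilde g(p_*)-\tilde g(0)\ge0.18\,\delta$. But (F1) and (6) give

$$\tilde g(p_*)-\tilde g(0)\le\frac{2(r-1)^2\cdot1.05\,\delta}{3nw}\le0.14\,\delta.$$

This is a contradiction. ■

**Theorem 1:** Under (2), for every action space, every $M\ge1$ and every $R\in[1,\infty]$,

$$B(M,R)\ \ge\ \frac c{\log^{3/2}(2t)}\cdot\frac{\Phi(t)}{\sqrt M}.$$

*Proof:* First let $t\ge t_0$, where $t_0$ is a large absolute integer. Since $s_K$ is nonincreasing, the maximum in (4) is attained at some $K\le\lceil t^2\rceil$. For this $K$ we have $s_K\ge\Phi(t)\ge2/\sqrt t$. Take

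$$n=K-1,\quad m=\lceil24\log t+100\rceil,\quad\sigma=1/m,\quad r=\min\{\lceil\sqrt n/4\rceil,\lfloor t/m\rfloor\}.$$

These values satisfy (6), and $r\ge\sqrt n/(4m)$ because $n\le t^2$. Lemma 2 gives

$$B(M,R)\ge\frac{c\,s_KK^{1/4}}{m^{3/2}\sqrt{Mt}},$$

which implies the claim.

Now let $t<t_0$. A rule may ignore extra critics, so $B(M,R)\ge B(t_0M,R+t_0)$. The new value of $t$ lies between $t_0$ and $t_0^2$. The first case gives $B(M,R)\ge c/\sqrt M$, which suffices since $\Phi\le2$. ■

## IV. The Virtual-Ensemble Target Rule

To match Theorem 1, we imitate the *expected output* of a much larger ensemble. Part A does this for a single Fourier character. Part B shows that relatively few characters are needed to represent a maximum. Part C combines the two across all scales of the action space.

### A. Imitating a Large Ensemble

**Lemma 3:** Let $p$ be a complex polynomial of degree at most $D$ with $|p|\le2$ on $[0,1]$, and let $k\ge D\ge1$. There is a function $U$ of $k$ independent Bernoulli$(q)$ bits such that, for all $q$,

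$$\mathbb E\,U=p(q),\qquad\mathbb E|U|^2\le4e^{8D^2/k}.$$

*Proof:* Define $U$ by replacing each power $q^j$ in $p$ by the average of all products of $j$ distinct bits. This is unbiased. The second bound is immediate for $q\in\{0,1\}$, so let $0<q<1$. Write

$$p\big(q+z\sqrt{q(1-q)}\big)=\sum_j\beta_jz^j.$$

Expand the symmetric function $U$ in orthonormal products of the standardized bits. Comparing expectations under all Bernoulli laws shows that each product of $j$ bits has coefficient $\beta_j/\binom kj$. Hence $\mathbb E|U|^2=\sum_j|\beta_j|^2/\binom kj$.

For $x_0=1-2q$, we have the identity

$$|\cos(x+iy)-x_0|^2=(\cos x-x_0\cosh y)^2+(1-x_0^2)\sinh^2y.$$

So if $1-2\big(q+z\sqrt{q(1-q)}\big)=\cos(x+iy)$, then $|y|\le|z|$. By (F2), $|\sum_j\beta_jz^j|\le2e^{D|z|}$. Cauchy's estimate gives $|\beta_0|\le2$ and $|\beta_j|\le2(eD/j)^j$ for $j\ge1$. Using $\binom kj\ge(k/j)^j$ and $j^j\ge j!$, we obtain $\mathbb E|U|^2\le4\exp(e^2D^2/k)$. ■

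**Lemma 4:** Let $G\ge2$ be an integer and $J=2\lfloor\log_2G\rfloor+1$. Suppose that $\max\{1,\log n,\log J\}\le\Gamma\le n$ and $k\ge D:=\lceil10\sqrt{n\Gamma}\rceil$. Let $\vartheta$ have an unknown law on the multiples of $2\pi/G$. There is a randomized statistic $U$ of $Jk$ independent copies of $\vartheta$ such that

$$\big|\mathbb E\,U-\exp\big(n\,\mathbb E[e^{i\vartheta}-1]\big)\big|\le2Je^{-2\Gamma},\qquad\mathbb E|U|^2\le\big(4e^{8D^2/k}\big)^J.$$

*Proof:* Let $\mathcal Z$ consist of $-2$ and the numbers $-\sigma^2/2\pm2i\sigma$, where $\sigma=2^{-j}$ and $0\le j<\lfloor\log_2G\rfloor$. Then $|\mathcal Z|=J$. Every $\zeta\in\mathcal Z$ satisfies

$$\operatorname{Re}\zeta<0,\qquad|\zeta|\le3,\qquad|\zeta|^2\le9|\operatorname{Re}\zeta|.\tag{12}$$

We claim that $e^{i\vartheta}-1=\sum_{\zeta\in\mathcal Z}\lambda_\zeta(\vartheta)\zeta$ with all $\lambda_\zeta\in[0,1]$. Write $e^{i\vartheta}-1=-u+iv$, so that $v^2\le2u$. If $u=0$, take all weights zero. Otherwise $8/G^2\le u\le2$, and one of the listed $\sigma$ has $\sigma^2/2<u\le2\sigma^2$. Give weight $\lambda=|v|/(2\sigma)$ to $-\sigma^2/2\pm2i\sigma$, with the sign of $v$. Give weight $(u-\lambda\sigma^2/2)/2$ to $-2$. This proves the claim.

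The quantity to be estimated is therefore $\prod_\zeta e^{n\zeta q_\zeta}$, where $q_\zeta=\mathbb E\lambda_\zeta(\vartheta)\in[0,1]$. Each factor has modulus at most 1.

Fix $\zeta$ and put $y=\sqrt{\Gamma/n}\le1$. For real $x$, write $\sin(x\pm iy)=\sin x+z$, where $|z|\le\sinh y$. By (12) and completing the square,

$$\operatorname{Re}\big(\zeta\sin^2(x\pm iy)\big)\le-|\operatorname{Re}\zeta|\sin^2x+2|\zeta||z||\sin x|+|\zeta||z|^2\le12|z|^2\le17y^2.$$

By a contour shift, the coefficient of $e^{2ijx}$ in $\exp(n\zeta\sin^2x)$ has modulus at most $e^{17\Gamma-2|j|y}$. Discarding the terms with $|j|>D$ costs at most $e^{-3\Gamma}/y\le e^{-2\Gamma}$. The remaining sum is even in $x$, so it is a polynomial $p_\zeta$ of degree at most $D$ in $q=\sin^2x$. Thus $|p_\zeta(q)-e^{n\zeta q}|\le e^{-2\Gamma}$ on $[0,1]$.

Assign $k$ copies of $\vartheta$ to each $\zeta$. Turn each copy into a bit with conditional mean $\lambda_\zeta(\vartheta)$, and apply Lemma 3 to $p_\zeta$. Let $U$ be the product of these $J$ independent statistics. Its bias is at most $(1+e^{-2\Gamma})^J-1\le2Je^{-2\Gamma}$, and second moments multiply. ■

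### B. A Sparse Approximation of the Maximum

Let $\mathcal A_l$ be the first $4^l$ greedy points of Section II-B, or all of $\mathcal A$ if it has fewer. Form a tree with levels $\mathcal A_0,\dots,\mathcal A_L$. The parent of $v\in\mathcal A_l$ is a nearest point of $\mathcal A_{l-1}$. In particular, a point of $\mathcal A_{l-1}$ is the parent of its own copy in $\mathcal A_l$.

We need a polynomial for OR that is sparse at all levels simultaneously. The construction uses the isolation idea of [20] and a polynomial analogue of the recursive search in [21].

**Lemma 5:** For $M\ge2$, there is a real polynomial $\Psi$ in bits $(z_v)_{v\in\mathcal A_L}$ with the following properties.

1) On binary inputs, $0\le\Psi\le1$ and $|\Psi-\max_vz_v|\le1/M$.
2) For every $l$, the leaves in any one monomial have at most $r_l=\lceil C2^l(L+1)^3\log M\rceil$ distinct ancestors at level $l$.

*Proof:* List the leaves in depth-first order. Repeat a leaf $4^{L-j}$ times if it first appears in $\mathcal A_j$. The list has length at most $(L+1)4^L$. Repeat its last entry until the length is $4^H$, where $H=L+\lceil\log_4(L+1)\rceil$.

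The descendants of a level-$l$ node occupy a run of length at least $4^{L-l}$. Hence a block of $4^{L-l}$ consecutive positions has at most two level-$l$ ancestors.

Place a complete 4-ary tree over the list. Give each internal node the value $4\bar u(1-\bar u)$, where $\bar u$ is the mean of its children. All values lie in $[0,1]$. The root has degree $2^{H-L+l}$ in the values of the aligned blocks of length $4^{L-l}$. So each of its monomials involves at most $2^{H-L+l+1}\le4\sqrt{L+1}\,2^l$ level-$l$ ancestors.

If all positions are zero, the root is zero. If exactly one position is 1, the value along its path evolves by $u\mapsto u(1-u/4)$. Each step increases $1/u$ by at most $1/3$, so the root is at least $1/(H+1)$.

Now draw $j$ uniformly from $\{0,\dots,2H\}$. Keep each position independently with probability $2^{-j}$, and set the others to zero. Let $u^*$ be the expected root value, viewed as a polynomial in the original bits. If the list has $k\ge1$ ones, some $j$ satisfies $1/2<k2^{-j}\le1$. For that $j$, exactly one of them survives with probability at least $1/(2e)$. Thus $u^*\ge1/(11(H+1)^2)$ on nonzero inputs, while $u^*=0$ on the zero input. Take

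$$\Psi=1-(1-u^*)^{\lceil11(H+1)^2\log M\rceil}.\qquad■$$

### C. Bias and Variance of the Rule

**Theorem 2:** Under (2), for every action space, every $M\ge1$ and every $R\in[1,\infty]$,

$$B(M,R)\ \le\ C\Lambda^6\,\frac{\Phi(t)}{\sqrt M}.$$

*Proof:* Let $C_0$ be a large absolute constant, chosen last. If $t<C_0\Lambda^9$, averaging suffices, by (5) and $\Phi(t)\ge2/\sqrt t$. Otherwise set

$$\tau=\frac t{C_0\Lambda^9},\qquad L=\lfloor\log_2\tau\rfloor,\qquad n_l=M\tau2^{-l},\qquad G=8M^2.$$

Then $M\le n_l\le M^2$ for $0\le l\le L$.

Put $h_0=1$ and $h_l=s_{4^{l-1}+1}$ for $l\ge1$, so that $\mathcal A_{l-1}$ is an $h_l$-net. From (4) and $2^L\le t$,

$$h_l\le\sqrt{2t}\,\Phi(t)\,2^{-l/2}\qquad(0\le l\le L+1).\tag{13}$$

*Step 1: A reference critic.* Let $Q_0$ be the average of the first $\lceil M/2\rceil$ critics, and put $\mu=Q-Q_0$. Assign each action $a$ to a nearest point $v(a)\in\mathcal A_L$. Define

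$$b_v=\sup_{a:\,v(a)=v}Q_0(a)-\max Q_0,\qquad V=\max_{v\in\mathcal A_L}\big(b_v+\mu(v)\big).$$

Since $\max_vb_v=0$ and $|\mu|\le1$, we have $|V|\le1$. Also,

$$|\max Q_0+V-\max Q|\le\sup_a|\mu(a)-\mu(v(a))|.$$

On the right, replace $\mu(a)$ by its value at a nearest point of a $1/M$-net. This leaves at most $N4^L$ increments, over distances at most $h_{L+1}+1/M$. By (F3),

$$\mathbb E|\max Q_0+V-\max Q|\le C/M+Ch_{L+1}\sqrt{\Lambda/M}.\tag{14}$$

In Steps 2–4 we condition on the first $\lceil M/2\rceil$ critics.

*Step 2: The virtual ensemble.* For a remaining critic, put $X=Q_i-Q_0$. This function is bounded by 2, is 2-Lipschitz, and has mean $\mu$. Define $X_{0,v}=X(v)$ at the root, and $X_{l,v}=X(v)-X(\operatorname{parent}v)$ for $l\ge1$. Then $|X_{l,v}|\le2h_l$.

Round these increments to random bits $\xi_{l,v}$ with

$$\mathbb E\big[2h_l(2\xi_{l,v}-1)\mid X\big]=X_{l,v},$$

using fair bits if $h_l=0$. Each critic thus supplies a copy of the vector $\xi_l=(\xi_{l,v})_{v\in\mathcal A_l}$.

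For the analysis only, let $S_l$ be the sum of a Poisson$(n_l)$ number of independent copies of $\xi_l$, independently for each $l$. For a leaf $v$ with ancestors $v_0,\dots,v_L$, put

$$Z_v(S)=b_v+\sum_{l=0}^L2h_l\big(2S_{l,v_l}/n_l-1\big).$$

The increments telescope, so $\mathbb EZ_v=b_v+\mu(v)$. Each count is Poisson with mean at most $n_l$. Hence (F3) gives

$$\mathbb E\big|\max_vZ_v(S)-V\big|\le C\sum_{l=0}^Lh_l\sqrt{\Lambda/n_l}.\tag{15}$$

*Step 3: A sparse Fourier expansion.* Identify $\mathbb Z_G$ with $\{0,\dots,G-1\}$. On the group $\prod_l\mathbb Z_G^{\mathcal A_l}$, define

$$F(x)=-1+\frac1M\sum_{j=1}^{2M}\Psi\Big(\big(\mathbf 1\{Z_v(x)\ge-1+j/M\}\big)_{v\in\mathcal A_L}\Big).\tag{16}$$

This function can be computed from $Q_0$. It satisfies $|F|\le1$ and is within $3/M$ of $\max_vZ_v$ clipped to $[-1,1]$. The probability that any count reaches $G$ is at most $2M^2e^{-6M^2}$. By (15),

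$$|\mathbb EF(S\bmod G)-V|\le\frac4M+C\sum_{l=0}^Lh_l\sqrt{\Lambda/n_l}.\tag{17}$$

By Lemma 5, $F$ is a sum of terms that each depend on at most $r_l$ counts at level $l$, for every $l$. Its Fourier transform is therefore supported on $\prod_l\Omega_l$, where $\Omega_l$ is the set of frequency vectors with at most $r_l$ nonzero entries. For a large absolute constant $C_1$,

$$|\Omega_l|\le(4^lG)^{r_l}\le e^{\Gamma_l},\qquad\Gamma_l:=C_12^l\Lambda^5.$$

For $\omega\in\Omega_l$, the compound Poisson formula gives

$$\mathbb E\,e^{2\pi i\langle\omega,S_l\rangle/G}=\exp\big(n_l\,\mathbb E[e^{i\vartheta}-1]\big),\qquad\vartheta=2\pi\langle\omega,\xi_l\rangle/G.\tag{18}$$

*Step 4: The rule.* Let $J$ be as in Lemma 4. Give each level its own $Jk$ critics, where

$$k=\Big\lfloor\frac{\lfloor M/2\rfloor}{(L+1)J}\Big\rfloor\ge\frac{cM}{\Lambda^2}.$$

The product $n_l\Gamma_l=C_1M\tau\Lambda^5$ is the same at every level. So the degree required by Lemma 4 satisfies

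$$D\le11\sqrt{C_1M\tau\Lambda^5}\le11\sqrt{C_1/C_0}\;M/\Lambda^2.$$

For large $C_0$, we have $D\le k$ and $\Gamma_l\le M\le n_l$. The lower bounds on $\Gamma_l$ hold by the choice of $C_1$. Lemma 4 now supplies an estimator $U_{l,\omega}$ of (18) for each $\omega\in\Omega_l$. All frequencies at one level reuse that level's critics. Define

$$T=\max Q_0+\operatorname{Re}\sum_{(\omega_0,\dots,\omega_L)\in\prod_l\Omega_l}\hat F(\omega_0,\dots,\omega_L)\prod_{l=0}^LU_{l,\omega_l}.\tag{19}$$

Consider the span of the characters in $\Omega_l$, with the supremum norm. Expectation under $S_l$ is a linear functional $\mathcal E_l$ of norm 1 on this space. Let $\mathcal L_l$ be the functional that sends the character $\omega$ to $\mathbb E\,U_{l,\omega}$. Each Fourier coefficient is bounded by the supremum norm, so

$$\|\mathcal L_l-\mathcal E_l\|\le e^{\Gamma_l}\cdot2Je^{-2\Gamma_l}\le M^{-2}.$$

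The levels are independent. The mean of the sum in (19) is therefore $(\mathcal L_0\otimes\dots\otimes\mathcal L_L)F$. Applying either functional at one level preserves the frequency restrictions at the other levels, and multiplies the supremum norm by at most $1+M^{-2}$. Replacing $\mathcal E_l$ by $\mathcal L_l$ one level at a time gives

$$\big|(\mathcal L_0\otimes\dots\otimes\mathcal L_L)F-\mathbb EF(S\bmod G)\big|\le(1+M^{-2})^{L+1}-1\le1/M.\tag{20}$$

*Step 5: Bias.* Combine (14), (17) and (20). By (13), each term $h_l\sqrt{\Lambda/n_l}$, and also $h_{L+1}\sqrt{\Lambda/M}$, is at most

$$\Phi(t)\sqrt{\frac{2t\Lambda}{M\tau}}=\sqrt{2C_0}\,\Lambda^5\,\frac{\Phi(t)}{\sqrt M}.$$

There are $L+2\le C\Lambda$ such terms, and $1/M\le\Phi(t)/\sqrt M$. This proves the bias bound.

*Step 6: Variance.* By $|\hat F|\le1$, the triangle inequality and Lemma 4,

$$\|T-\max Q_0\|_2\le\prod_{l=0}^Le^{\Gamma_l}\big(4e^{8D^2/k}\big)^{J/2}\le\exp(C_2\tau\Lambda^9),$$

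where $C_2$ does not depend on $C_0$. Here we used $\sum_l\Gamma_l\le C\tau\Lambda^5$, $(L+1)J\le C\Lambda^2$ and $D^2/k\le C\tau\Lambda^7$.

Take $C_0\ge8C_2$. Since $|\max Q_0-\max Q|\le1$ and $t\ge C_0\log(3M)$,

$$\operatorname{Var}T\le(1+e^{t/8})^2\le e^t/M\le e^R/M.\qquad■$$

**Algorithm 1** Virtual-ensemble target

1. If $t<C_0\Lambda^9$, return $T_{\rm avg}$.
2. Average half of the critics to obtain $Q_0$, and compute $F$ from (16).
3. Split the other critics among the levels of the action tree, and round their increments to bits.
4. Estimate the characters (18) by Lemma 4.
5. Return (19).

## V. Consequences and Analysis

### A. Continuous Actions

**Corollary 1:** Let $\mathcal A=[-1,1]^d$ with the maximum norm, assume (2), and put $\gamma_d=\min\{1/2,\,2/d\}$. Then

$$\frac c{\log^{3/2}(2t)}\ \le\ \sqrt M\,t^{\gamma_d}\,B(M,R)\ \le\ C(d\log2M)^6.$$

In particular, for fixed $d$,

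$$B(M,\infty)=M^{-\min\{1,\ 1/2+2/d\}+o(1)}.$$

*Proof:* A grid and the pigeonhole principle give $s_K=2/(\lceil K^{1/d}\rceil-1)$. This lies between $2K^{-1/d}$ and $4K^{-1/d}$, so $N\le(4M)^d$.

The bound $\min\{1,x\}\le x^{2\gamma_d}$ gives $\Phi(t)\le4t^{-\gamma_d}$. Taking $K=2$ for $d\le4$, and $K=\max\{2,\lceil t^2\rceil\}$ for $d>4$, gives $\Phi(t)\ge t^{-\gamma_d}$. Apply Theorems 1 and 2. ■

Table I lists the resulting rates, including those for the action dimensions of the tasks in [8]. They are asymptotic worst-case rates and do not predict benchmark performance.

**TABLE I:** Rates for Lipschitz errors with unrestricted variance, up to logarithms.

| Action dimension | Least bias | Critics needed for bias $\delta$ |
|---|---|---|
| 1, 2, 3, 4 | $M^{-1}$ | $\delta^{-1}$ |
| 6 | $M^{-5/6}$ | $\delta^{-6/5}$ |
| 8 | $M^{-3/4}$ | $\delta^{-4/3}$ |
| any fixed $d\ge4$ | $M^{-1/2-2/d}$ | $\delta^{-2d/(d+4)}$ |

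Corollary 1 also gives the price of each improvement. Fix $d$ and let $\lambda\to\infty$. A rule with worst-case bias at most $1/(\lambda\sqrt M)$ must have worst-case variance at least

$$M^{-1}\exp\big(\lambda^{\max\{2,\,d/2\}-o(1)}\big).$$

The upper bound shows that the exponent $\max\{2,d/2\}$ cannot be increased.

This limits rules of the TADD type. Suppose a rule selects the greedy action of one critic or of an average of critics, and returns a value between the smallest and largest critic values at that action. Its output lies in $[\max Q-3,\ \max Q+1]$, so its variance is at most 4. Theorem 1 with $R=\log4M$ shows that its worst-case bias is at least $M^{-1/2-o(1)}$, however its weights are chosen from the critics.

### B. Finite Actions

**Theorem 3:** Consider $K\ge2$ actions with arbitrary zero-mean errors in $[-1,1]^K$.

1) For all $M$ and $R$,

$$\frac c{\log^{3/2}(2t)}\ \le\ \frac{B(M,R)}{\min\{M^{-1/2},\ K^{1/4}/\sqrt{Mt}\}}\ \le\ C\log^6(3MK).$$

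2) Fix $\alpha\in(0,1]$. For all sufficiently large $M$ and all $K$ with $M^{2+\alpha}\le K\le e^M$,

$$c\,\alpha^2\sqrt{\frac{\log K}M}\ \le\ B(M,\infty)\ \le\ \sqrt{\frac{2\log K}M}.$$

*Proof:* Here $N=K$ and $\Phi(t)=2\min\{1,K^{1/4}/\sqrt t\}$, so Theorems 1 and 2 give 1). The upper bound in 2) holds for averaging, by (F3).

For the lower bound in 2), apply Lemma 2 with $t=M$ and

$$n=\min\{K-1,\lfloor e^{M/20}\rfloor\},\quad m=\lceil13\log n\rceil,\quad r=\lfloor M/m\rfloor,\quad\sigma=\alpha/50.$$

For large $M$, we have $n\ge M^{2+\alpha}/2\ge M^2$ and $\sigma\ge1/m$. Also $8\log(nM)+100\le m\le M$, and

$$ne^{-m\sigma}\ge n^{1-0.28\alpha}\ge M^2/2\ge5r^2.$$

Thus (6) holds. Since $r\ge M/(2m)$ and $m\ge c\log K$, Lemma 2 gives the claim. ■

For $K\le M^{2-\alpha}$, part 1) gives $B(M,\infty)\le M^{-1/2-\alpha/4+o(1)}$. Averaging has worst-case bias at least $c/\sqrt M$, by (5) and Theorem 1 with $R=1$. Together with part 2), this locates the threshold at $K=M^{2+o(1)}$.

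### C. Combining Opposite Biases

We return to the proposal of [8]. Let $\bar Q$ be the average of the first $M-1$ critics, and let $\hat a$ maximize it. Consider the weighted double estimator, of the kind introduced in [5],

$$T_{\rm mix}=\tfrac12\bar Q(\hat a)+\tfrac12Q_M(\hat a).$$

In expectation, $\bar Q(\hat a)$ overestimates and $Q_M(\hat a)$ underestimates. The rule needs no knowledge of the error scale.

**Theorem 4:** In the setting of Theorem 3, let $M\to\infty$ with $\log K/\log M\to\infty$ and $\log K/M\to0$. Then

$$B(M,\infty)=(1+o(1))\sqrt{\frac{\log K}{2M}},$$

and $T_{\rm mix}$ attains this value asymptotically.

*Proof:* Put $b_*=\mathbb E\max_a(\bar Q-Q)(a)\le\sqrt{2\log K/(M-1)}$. As noted in [13], the two estimators have biases in $[0,b_*]$ and $[-b_*,0]$. The first claim follows from Jensen's inequality and $Q(\hat a)\le\max Q$. The second follows from

$$\max Q\ \ge\ \mathbb E\,Q_M(\hat a)=\mathbb E\,Q(\hat a)\ \ge\ \mathbb E\,\bar Q(\hat a)-b_*.$$

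Hence $T_{\rm mix}$ has absolute bias at most $b_*/2$.

For the lower bound, fix $u\in(0,1)$ and put $\delta=u\sqrt{2\log K/M}$, which tends to zero. Let $T$ be a deterministic symmetric rule with worst-case bias $b$. We may assume $b\le\delta$.

Every law of $\xi\in\{\pm1\}^K$ with all $|\mathbb E\xi(a)|\le\delta$ defines an instance with critic $\xi/(1+\delta)$. Let $U$ be $(1+\delta)T$ evaluated on such critics. For these laws,

$$\big|\mathbb E\,U-\max_a\mathbb E\xi(a)\big|\le(1+\delta)b,\qquad|\mathbb E\,U|\le3\delta.\tag{21}$$

Let $P_0$ be uniform on $\{\pm1\}^K$, and let $P$ be any law on this set. The mean of $U$ under $(1-z)P_0+zP$ is a polynomial in $z$ of degree at most $M$. It is bounded by $3\delta$ on $[0,\delta]$, so (F2) gives $|\mathbb E_PU|\le3\delta(4/\delta)^M$. By Lemma 1, for large $M$,

$$|U|\le3\delta(8e/\delta)^M\le\delta e^{M^2}.$$

Now give each action, independently, mean $\delta$ with probability $p$ and mean 0 otherwise. Given the means, draw all signs independently. The resulting mean of $U$ is the polynomial

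$$g(p)=\mathbb E_{P_0}\Big[U\prod_a(1+pZ_a)\Big],\qquad Z_a=\prod_{i=1}^M\big(1+\delta\xi_i(a)\big)-1.$$

Under $P_0$, the $Z_a$ are independent and centered.

Fix $\alpha\in(1,2]$ with $\alpha u^2<1$, and then $\omega>0$ with $\alpha\omega<(\alpha-1)(1-\alpha u^2)$. We have

$$\mathbb E|Z_a|^\alpha\le1+\Big(\frac{(1+\delta)^\alpha+(1-\delta)^\alpha}2\Big)^M=K^{\alpha(\alpha-1)u^2+o(1)}.$$

For complex $z$,

$$|1+z|^\alpha\le1+\alpha\operatorname{Re}z+6|z|^\alpha.$$

This follows from concavity of $x^{\alpha/2}$ when $|z|\le1$, and from $|1+z|\le2|z|$ otherwise. Hence $\mathbb E|1+pZ_a|\le1+6|p|^\alpha\mathbb E|Z_a|^\alpha$ for complex $p$.

Put $\varrho=K^{\omega-1}<1$. By the choice of $\omega$, for $|p|\le3\varrho$ and large $M$,

$$|g(p)|\le\delta e^{M^2}\exp\big(6K|p|^\alpha\mathbb E|Z_a|^\alpha\big)\le2\delta e^{M^2}.$$

By Cauchy's estimate, the Taylor polynomial of $g$ of degree $M^2$ is within $\delta(e/3)^{M^2}$ of $g$ on $[0,\varrho]$. By (21), it is bounded by $4\delta$ there. For $p_*=K^{\omega/2-1}$, (F1) therefore gives

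$$|g(p_*)-g(0)|\le8\delta M^4K^{-\omega/2}+o(\delta)=o(\delta).$$

The expected largest mean is 0 at $p=0$. At $p_*$ it is $\delta(1-(1-p_*)^K)=(1-o(1))\delta$. So (21) forces $2(1+\delta)b\ge(1-o(1))\delta$. Letting $u\uparrow1$ completes the proof. ■

## VI. Conclusion

For i.i.d. critics with bounded, zero-mean, Lipschitz errors, we have determined the least worst-case estimation bias up to logarithmic factors, as a function of ensemble size, variance budget and action space. The number of actions enters through its fourth root, which makes action dimension four critical. Beating averaging by a large factor requires exponentially large variance. When $\log M\ll\log K\ll M$, an equal combination of two opposite biases is asymptotically the best possible rule.

The results concern a single Bellman target and do not cover the dependence between critics that shared training can create. Algorithm 1 establishes attainability but is not practical, since it sums exponentially many terms and needs the bounds in (2). The logarithmic gap between Theorems 1 and 2 remains open in general.

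## References

[1] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Proc. Connectionist Models Summer School*, 1993.

[2] H. van Hasselt. Double Q-learning. In *Advances in Neural Information Processing Systems*, 2010.

[3] S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. In *ICML*, 2018.

[4] O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. In *ICML*, 2017.

[5] Z. Zhang, Z. Pan, and M. J. Kochenderfer. Weighted double Q-learning. In *IJCAI*, 2017.

[6] Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In *ICLR*, 2020.

[7] X. Chen, C. Wang, Z. Zhou, and K. Ross. Randomized ensembled double Q-learning: Learning fast without a model. In *ICLR*, 2021.

[8] D. Wu, X. Dong, J. Shen, and S. C. H. Hoi. Reducing estimation bias via triplet-average deep deterministic policy gradient. *IEEE Trans. on Neural Networks and Learning Systems*, 2020.

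[9] S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 63, 1968.

[10] H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

[11] H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 17, 1989.

[12] K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 80, 2012.

[13] I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[15] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

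[16] Y. Hao, A. Orlitsky, A. T. Suresh, and Y. Wu. Data amplification: A unified and competitive approach to property estimation. In *Advances in Neural Information Processing Systems*, 2018.

[17] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[18] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[19] M. Bun, R. Kothari, and J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. arXiv:1809.02254, 2018.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[21] S. Aaronson and A. Ambainis. Quantum search of spatial regions. *Theory of Computing*, 1, 2005.
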